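# Feasible bases and the depth of cancellation in Brion and Vergne's formula

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a feasible integer program $\max\{c'x \mid Ax=b,\ x\in\mathbf N^n\}$ whose linear relaxation is nondegenerate, has dimension $d$ and has a unique optimum. Let $\Delta$ bound the determinants of the *feasible* bases, the only bases that appear in Brion and Vergne's counting formula. When the leading terms of that formula do not cancel, the integrality gap is a sum of fewer than $\Delta$ reduced costs of the optimal basis. We show that for every $\Delta\ge5$ the gap can be $\Delta^{\Omega(d)}$ times the largest of these reduced costs. The same ratio can be exponential in a power of the length of the formula. Conversely, whatever the other minors of $A$ may be, the ratio is at most $2^{\mathrm{poly}(d,\Delta)}$, and it is polynomial in $\Delta$ for fixed $d$.

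**Key words:** Integer programming, generating functions, integrality gap, proximity

## 1 Introduction

In this paper we ask how much the feasible bases of a linear program say about its integer version. Lasserre [14] attaches to each feasible basis as many complex dual vectors as its determinant. Using Brion and Vergne's formula [4], he writes the integer optimum as a vertex value plus a sum of reduced costs. His Theorem 1 assumes that a single vertex supplies the leading term. His Corollary 1 removes this assumption for large multiples $tb$ of a nondegenerate right-hand side.

One may hope that, with few dual vectors at each vertex, only a few leading terms can cancel. This is true when *all* bases have determinant at most $\Delta$. The argument of Cook, Gerards, Schrijver and Tardos [7] then bounds the gap by $d^2\Delta$ times the largest reduced cost. Refinements of that bound [1, 2, 5, 13] also depend on the infeasible bases, which the counting formula never sees. De Loera *et al.* [8] show that searching for the first surviving term can be slow, in examples whose determinants grow. To the best of our knowledge, it was not known whether the feasible bases alone bound the gap.

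We show that they do, but that any such bound must be exponential in the dimension.

### 1.1 Preliminaries

Let $A\in\mathbf Z^{m\times n}$ with $A\mathbf Z^n=\mathbf Z^m$, let $b\in\mathbf Z^m$, and put $d:=n-m\ge1$ and $\Omega(b):=\{x\ge0\mid Ax=b\}$. Write $f(b,c)$ and $f_d(b,c)$ for the maxima of $c'x$ over $\Omega(b)$ and over its integer points. For a basis $\sigma$ put $\mu(\sigma):=|\det A_\sigma|$. We make three assumptions.

- The vector $b$ is *nondegenerate*: $\Omega(b)\ne\emptyset$, and each vertex has exactly $d$ zero coordinates. Equivalently, $b$ lies in an open chamber, as in [14, Corollary 1].
- Every feasible basis satisfies $\mu(\sigma)\le\Delta$.
- Some feasible basis $\sigma^*$ has only negative reduced costs. Their largest absolute value is denoted by $\bar c$.

When $\Omega(b)$ contains an integer point, put
$$\operatorname{gap}(b,c):=\frac{f(b,c)-f_d(b,c)}{\bar c},$$
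and let $G(d,\Delta)$ be the supremum of this ratio over all such programs.

For a vertex $v$, let $N(v)$ be its set of nonbasic indices and $\mu(v)$ the determinant of its basis, in absolute value. For $j\in N(v)$, let $e_j(v)\in\ker A$ be the edge direction whose $j$-th coordinate is $1$ and whose other nonbasic coordinates vanish. The vectors $\mu(v)v$ and $\mu(v)e_j(v)$ are integral. Positive coordinates of vertices are therefore at least $1/\Delta$, so
$$v+e_j(v)/\Delta\in\Omega(b). \tag{1}$$

### 1.2 Summary of content

(a) We first relate the gap to the number of terms that cancel, and record two cases in which it is at most $\Delta-1$.

(b) We then construct polytopes with $\Delta=5$ and a gap exponential in $d$. A second family has a counting formula with $O(\Delta^7)$ terms and a gap of $\Delta^{\Omega(\Delta^2)}$. It also shows that the dilation needed in [14, Corollary 1] is of order $\Delta^2$ in the worst case.

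(c) Finally, we prove a proximity theorem that involves only feasible bases. For fixed $\Delta\ge 5$, it shows that the first family is optimal up to a polynomial in the exponent.

## 2 Cancellation and the gap

Let $\Omega(b)$ be bounded, and let $c$ be *regular*, that is, no basis has a zero reduced cost. In the form given in [14], the formula of [4] reads
$$\sum_{x\in\Omega(b)\cap\mathbf Z^n}e^{rc'x}=\sum_{\sigma\text{ feasible}}R_\sigma(r),\qquad R_\sigma(r):=\frac1{\mu(\sigma)}\sum_z\frac{z^b}{\prod_{k\notin\sigma}(1-e^{rc_k}z^{-A_k})}. \tag{2}$$
Here $r>0$, and $z$ runs over the $\mu(\sigma)$ solutions of $z^{A_j}=e^{rc_j}$, $j\in\sigma$. We call $\sum_\sigma\mu(\sigma)$ the *length* of (2).

Expanding the geometric series shows that $R_{\sigma^*}(r)$ is the sum of $e^{rc'x}$ over
$$\{x\in\mathbf Z^n\mid Ax=b,\ x_k\ge0\text{ for }k\notin\sigma^*\}.$$
This is Gomory's group relaxation [10]. Denote its value by $f_*(b,c)\ge f_d(b,c)$. Each of its optimal solutions satisfies
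$$\sum_{k\notin\sigma^*}x_k\le\mu(\sigma^*)-1. \tag{3}$$
Indeed, among any $\mu(\sigma^*)$ columns, counted with repetition, a nonempty subfamily sums to zero in $\mathbf Z^m/A_{\sigma^*}\mathbf Z^m$ and can be removed.

Under the hypothesis of [14, Theorem 1], $f_d$ is the largest growth exponent of the $R_\sigma$. Hence $f_d=f_*$ and $\operatorname{gap}(b,c)\le\Delta-1$.

In general, every term of $R_{\sigma^*}$ with $c'x>f_d$ must cancel in (2). Starting from an optimal group solution, we may repeatedly add $\mu(\sigma^*)$ times an edge direction. This shows that
$$\text{at least }\ \operatorname{gap}(b,c)/\Delta-1\ \text{ distinct leading exponentials of }R_{\sigma^*}\text{ cancel.} \tag{4}$$

**Proposition 1.** *Let $t\ge1$ be an integer. Under the assumptions of Section 1.1, if $\Delta\le2$ or $t\ge\Delta(\Delta-1)$, then $f_d(tb,c)=f_*(tb,c)$. In particular, $G(d,2)\le1$.*

For a proof see Section 6.1. The two cases are simple variants of results of Veselov and Chirkov [15] and of Gomory [10]. We include them for comparison with the lower bounds.

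## 3 Lower bounds

We describe our examples by integer inequalities in $d$ nonnegative variables. Such a system is nondegenerate if at most $d$ inequalities are tight at any feasible point. The *determinant at a vertex* is the absolute determinant of the tight rows. Adding slack variables gives the setting of Section 1.1, with these determinants as the numbers $\mu(\sigma)$.

### 3.1 A chain of inequalities

Let $T\subset\mathbf R^e_+$ be given by a nondegenerate system. Let $p_1,\dots,p_k$ be positive integers, and let $\phi_1,\dots,\phi_k$ be affine functions with integer coefficients. Consider
$$w\in T,\qquad u_i\ge0,\qquad u_i\ge p_i(u_1+\dots+u_{i-1})+\phi_i(w),\quad i=1,\dots,k. \tag{5}$$
Where all $\phi_i$ are positive, the sum of the $u_i$ grows like the product of the $p_i+1$. The next lemma shows that this product need not appear in any feasible basis.

**Lemma 1.** *Assume that $\phi_1/p_1<\dots<\phi_k/p_k$ on $T$, and that no $\phi_i$ vanishes at a vertex of $T$. Then (5) is nondegenerate, and its vertices are of three kinds:*

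(i) *one for each vertex of $T$, with the same determinant;*

(ii) *at most one for each vertex of $T$ and each pair $j<i$, with the determinant multiplied by $p_i$;*

(iii) *one for each $i$ and each edge of $T$ that meets $\{\phi_i=0\}$, whose determinant is that of the $e-1$ rows tight on the edge together with the row of $\phi_i$.*

*If the recession cone of $T$ is $\{0\}$ or $\mathbf R^e_+$, one more inequality turns (5) into a nondegenerate polytope. This keeps the old vertices and any prescribed feasible point, creates no larger determinant, and multiplies the number of vertices by at most $e+k+1$.*

For a proof see Section 6.2.

### 3.2 Bounded determinants

**Theorem 1.** *We have $G(d,3)\ge d+1$ and, for every $\Delta\ge5$,*
$$G(d,\Delta)\ \ge\ \bigl(\lfloor\Delta/5\rfloor+1\bigr)^{\lfloor(d-1)/2\rfloor}.$$
*In the examples, $\Omega(b)$ is a polytope and all reduced costs at $\sigma^*$ equal $-1$.*

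For a proof see Section 6.3. The set $T$ is a cube with some faces cut off, a device familiar from Chvátal, Cook and Hartmann [6]. We choose pairwise disjoint faces, so that no vertex sees two cuts.

### 3.3 Short formulas and large right-hand sides

The polytopes of Theorem 1 have exponentially many vertices. The next family has few vertices, and it can be adapted to a given dilation. Let $\varphi$ denote Euler's function.

**Theorem 2.** *Let $t\ge1$ and $\Delta$ be integers with $H:=\lfloor\Delta/(6\sqrt t)\rfloor\ge2$. There are data $A,b,c$ as in Section 1.1 such that $\Omega(b)$ is a polytope of dimension at most $H^2$ with $O(H^6)$ vertices, $\Omega(tb)$ contains an integer point, and*
$$\operatorname{gap}(tb,c)\ \ge\ \prod_{p=2}^H(p+1)^{\varphi(p)}=H^{\Omega(H^2)}.$$
*Moreover, $f_d(tb,c)<f_*(tb,c)$.*

For a proof see Section 6.4.

The conclusion of [14, Corollary 1] is the equality $f_d(tb,c)=f_*(tb,c)$. By Proposition 1 it holds for all $t\ge\Delta(\Delta-1)$. By Theorem 2 it can fail at any prescribed $t\le\Delta^2/144$.

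**Corollary 1.** *As $\Delta\to\infty$, there are formulas (2) of length $O(\Delta^7)$, with $c$ regular and integral, in which $\Delta^{\Omega(\Delta^2)}$ leading exponentials of $R_{\sigma^*}$ cancel. The reduced costs at $\sigma^*$ are within a factor $2$ of each other.*

*Proof.* Take $t=1$ in Theorem 2, whose construction has all reduced costs at $\sigma^*$ equal to $-1$. The gap is continuous in $c$ and invariant under scaling, and regular rational vectors are dense. Perturb $c$, scale it, and apply (4). $\square$

## 4 Upper bounds

### 4.1 A proximity theorem

**Theorem 3.** *Let $A$ be an integer matrix of rank $m$, and let $b\in\mathbf Z^m$ be nondegenerate. Assume that $|\det A_\sigma|\le\Delta$ for all feasible bases, where $\Delta\ge2$, and that $\Omega(b)$ contains an integer point. Then for every feasible basis $\sigma$ there is an integer point $y\in\Omega(b)$ with*
$$\sum_{k\notin\sigma}y_k\ \le\ \min\Bigl\{(d\Delta)^{\kappa_0d^9\Delta^2},\ \Delta^{\kappa(d)}\Bigr\},$$
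*where $\kappa_0$ is an absolute constant and $\kappa(d)$ depends only on $d$. The same bound holds for $G(d,\Delta)$.*

For a proof see Section 6.5.

*Remark 1.* For a polytope, both $d$ and the largest $\mu(\sigma)$ are at most the length of (2). So the gap is at most exponential in a power of the length. By Theorem 2, growth of this kind does occur.

### 4.2 Summary

For nondegenerate $b$ we have the following picture.

| Hypothesis | Worst-case gap |
|---|---|
| Unique leading vertex [14] | at most $\Delta-1$ |
| All bases bounded by $\Delta$ [7] | at most $d^2\Delta$ |
| Feasible bases bounded by $2$ | at most $1$ |
| Feasible bases bounded by a fixed $\Delta\ge5$ | between $2^{\Omega(d)}$ and $2^{O(d^9\log d)}$ |
| Feasible bases bounded by $\Delta$, with $d$ fixed | polynomial in $\Delta$, with exponent at least $\lfloor(d-1)/2\rfloor$ |

## 5 Conclusion

For nondegenerate programs, the number of complex dual vectors per vertex and the dimension together bound the integrality gap in terms of the reduced costs. With two vectors per vertex, the optimal basis alone gives the integer optimum. With five, exponentially many of its terms can cancel.

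We have not determined the exact exponents, nor whether the growth in $d$ is exponential for $\Delta=3$ or $4$. Theorem 3 does not cover degenerate right-hand sides, and the point it provides need not be optimal.

## 6 Proofs

### 6.1 Proof of Proposition 1

Let $v$ be the optimal vertex of $\Omega(tb)$, and let $x$ be an optimal group solution. It suffices to show that $x\ge0$. By (1), $v+(t/\Delta)e_j(v)\in\Omega(tb)$. If $t\ge\Delta(\Delta-1)$, then (3) makes $x$ a convex combination of these points and $v$.

Now let $\Delta\le2$. If $v$ is integral then $x=v$. Otherwise (3) gives $x=v+e_j(v)$ for some $j$. If $x\not\ge0$, this edge must end at the vertex $v+e_j(v)/2$. Twice this vertex is integral, and so is $2v$. Hence $e_j(v)$ is integral, and so is $v=x-e_j(v)$, a contradiction. $\square$

### 6.2 Proof of Lemma 1

Put $\psi_i:=u_1+\dots+u_{i-1}+\phi_i(w)/p_i$. The $i$-th pair of inequalities reads $u_i\ge\max(0,p_i\psi_i)$, and $\psi_1<\dots<\psi_k$ at every feasible point. Call $i$ *double* if both inequalities of the pair are tight, and *free* if neither is. A double index has $\psi_i=0$, so there is at most one.

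Suppose that $i$ is double and no $j<i$ is free. Since $\psi_j<0$ for $j<i$, we get
$$u_1=\dots=u_i=0,\qquad\phi_i(w)=0. \tag{6}$$
Then $w$ is not a vertex of $T$, so at most $e-1$ rows of $T$ are tight. It follows that at most $e+k$ inequalities are ever tight.

At a vertex exactly $e+k$ are tight, which leaves three cases.

- No index is double. Then none is free, $w$ is a vertex of $T$, and the tight rows of the pairs are unitriangular in $u$. This is (i).
- Some $i$ is double and some $j$ is free. Then $j$ is the only free index and $w$ is a vertex of $T$, so $j<i$ by (6). We have $u_l=0$ for $l\le i$, $l\ne j$. The other row of pair $i$ determines $u_j$ with coefficient $p_i$, and the later rows are unitriangular. This is (ii).
- Some $i$ is double and none is free. Then (6) holds, and eliminating $u$ gives (iii).

Finally, let $s_i$ be the slack of the second inequality of pair $i$. The coordinates $(w,s)$ are unimodular, and in them the recession cone of (5) is that of $T$ times $\mathbf R^k_+$. So every unbounded edge has a unit vector as its direction. Add the inequality $\sum w_j+\sum s_i\le M$, with $M$ a large integer. This creates one nondegenerate vertex on each unbounded edge. Its determinant is the only nonzero maximal minor of the rows tight on that edge, and this minor divides the determinant at the other end. $\square$

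### 6.3 Proof of Theorem 1

Let $T\subset\mathbf R^e$ be given by
$$0\le w_i\le1,\qquad 3w_i+2\sum_{j<i}(1-w_j)\ge1,\qquad i=1,\dots,e.$$
Call the last $e$ inequalities *cuts*. A $0/1$ vector whose first zero is in position $i$ violates cut $i$. So the only integer point of $T$ is $\mathbf 1=(1,\dots,1)$, where no cut is tight.

If cut $i$ is tight then $w_i\le1/3$, and if a later cut is tight then $w_i\ge1/2$. So at most one cut is tight at any point. It follows that $T$ is nondegenerate. Each vertex other than $\mathbf 1$ lies on one cut and $e-1$ bounds, has exactly one fractional coordinate, and has determinant $2$ or $3$.

At the vertex $w^0=(1/3,0,\dots,0)$, the slacks of the tight inequalities sum to the function $3w_1-1+\sum_{i\ge2}w_i$. Its value at $\mathbf 1$ is $e+1$. Taking its negative as the objective gives $G(e,3)\ge e+1$.

Now let $q:=\lfloor\Delta/5\rfloor$, and apply Lemma 1 with $k=e-1$ and
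$$p_i=q,\qquad\phi_i(w)=q\,(w_1+\dots+w_e-e+i).$$
The ordering assumption is clear. At a vertex of $T$ the sum $\sum w_j$ is fractional or equal to $e$, so no $\phi_i$ vanishes there.

Vertices of kinds (i) and (ii) have determinant at most $3q$. For kind (iii), the edge lies on $e-1$ bounds, or on $e-2$ bounds and one cut. In the first case the determinant is $q$. In the second it is $q$ times the difference of two coefficients of the cut. These coefficients belong to $\{3,0,-2\}$, so the determinant is at most $5q\le\Delta$.

All $\phi_i(w^0)$ are negative, so $(w^0,0)$ is a vertex. Let the objective be minus the sum of the slacks of the inequalities tight there. Then $f=0$ and all reduced costs are $-1$.

Integer points exist. At each of them $w=\mathbf 1$, so $\phi_i\ge q$. The partial sums $U_i:=u_1+\dots+u_i$ then satisfy $U_i+1\ge(q+1)(U_{i-1}+1)$. Hence
$$\operatorname{gap}\ \ge\ (e+1)+(q+1)^{e-1}-1\ \ge\ (q+1)^{e-1}$$
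in dimension $2e-1$. Lemma 1 makes the example bounded. For even $d$, take the product with $[0,1]$. $\square$

### 6.4 Proof of Theorem 2

Let $a:=\lceil\sqrt{3t}\rceil$. The interval $[t/(a+3),t/a]$ has length less than $1$, so it contains at most one integer. Therefore, for some $\nu\in\{a,a+2\}$,
$$[\,t/(\nu+1),\ t/\nu\,]\cap\mathbf Z=\emptyset. \tag{7}$$
Note that $\nu+1\le\sqrt{3t}+4\le6\sqrt t$.

Take all fractions $p/(\nu p+s)$ with $0\le s<p\le H$ and $\gcd(p,s)=1$. They are distinct, and there are $k=\sum_{p\le H}\varphi(p)<H^2$ of them. List them as
$$1/\nu=p_1/q_1>\dots>p_k/q_k>1/(\nu+1).$$
Apply Lemma 1 to $T=\{w\ge0\mid(\nu+1)w\ge1\}$, with these $p_i$ and with $\phi_i(w)=q_iw-p_i$. Both of its assumptions follow from the ordering of the fractions.

The determinants are $\nu+1$, $(\nu+1)p_i$ and $q_i$, all at most $(\nu+1)H\le\Delta$. There are $O(k^2)$ vertices, and $O(k^3)$ once the polyhedron is made bounded. This defines $A$ and $b$. We place the bounding inequality so that $\Omega(tb)$ keeps an integer point.

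As before, let the objective be minus the sum of the variables that are nonbasic at $(1/(\nu+1),0)$. An integer point of $\Omega(tb)$ has $w\ge t/(\nu+1)$, hence $w>t/\nu$ by (7), and so $q_iw-p_it\ge1$ for all $i$. Its partial sums satisfy $U_i\ge(p_i+1)U_{i-1}+1$. Thus $U_k\ge\prod_{i\ge2}(p_i+1)$, which is the stated product. It is $H^{\Omega(H^2)}$ because $\sum_{p\le H}\varphi(p)\sim3H^2/\pi^2$.

Setting $u=0$ in an optimal integer point gives a strictly better solution of the group relaxation. Hence $f_d<f_*$. $\square$

### 6.5 Proof of Theorem 3

The bound on $G$ follows from the first assertion, since $f-c'y\le\bar c\sum_{k\notin\sigma^*}y_k$.

To prove that assertion, we take the integer point nearest to the given vertex. If it is far away, we show that it shares a facet with a nearby vertex, and we use induction on $d$.

**Step 1. Reduction.** Put $P:=\Omega(b)$ and $V:=\ker A$. An *integral form* is an affine function with integer coefficients. When an affine map is applied to a vector of $V$, we mean its linear part. If $\ell$ is an integral form, then $\mu(v)\ell(e_j(v))\in\mathbf Z$, and the values of $\ell$ at two vertices are equal or differ by at least $\Delta^{-2}$. The *width* of a function on a set is its maximum minus its minimum.

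Let $v_0$ be the vertex of $\sigma$. Choose weights $\eta_j\in[1,2]$, $j\in N(v_0)$, linearly independent over $\mathbf Q$, and put
$$h(x):=\sum_{j\in N(v_0)}\eta_jx_j,\qquad\|u\|:=\sum_{j\in N(v_0)}\eta_j|u_j|.$$
Then $\|\cdot\|$ is a norm on $V$, we have $h(x)=\|x-v_0\|$ on $P$, and $h$ vanishes on no nonzero rational vector of $V$. Define the *size* of a vertex by
$$s(v):=\max\{h(v),\ \max_j\|e_j(v)\|\}.$$
Let $y$ minimize $h$ over the integer points of $P$. Put $R:=h(y)$, and write $P_\rho:=P\cap\{h\le\rho\}$, which is a polytope.

*Claim.* For some $K=(d\Delta)^{O(d^8\Delta^2)}$, and also for some $K=\Delta^{O_d(1)}$, either $R\le K$, or $y_j=0$ for some $j\in N(v)$ and some vertex $v$ with $s(v)\le K$.

The theorem follows from the claim. In the second case, deleting column $j$ preserves the hypotheses. Let $B_{d-1}$ be the bound in dimension $d-1$, with $B_0=0$. Applying it at $v$ gives an integer point $v+\sum_l y'_le_l(v)$ with $h\le K(1+B_{d-1})$. So $1+B_d\le(K+1)(1+B_{d-1})$.

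To prove the claim, assume to the contrary that
$$R>K,\qquad\text{and}\qquad y_j\ge1\ \text{ for all }j\in N(v)\text{ whenever }s(v)\le K. \tag{8}$$

**Step 2. Frames.** We use the flatness theorem [11]. There is an integer $\omega=O(d^2)$ such that a convex body of dimension at most $d$ with no interior lattice point has width at most $\omega$ for some nonzero vector of the dual lattice. Put
$$C:=d\omega,\qquad Q:=3d^3C\Delta^2,\qquad\delta:=Q^{-d}.$$

A *$k$-frame* is a list of integral forms $g_1,\dots,g_k$ that vanish at $y$, are linearly independent on $V$, and satisfy on $P_R$
$$-Q^{2dk}\le g_j\le C,\qquad\tilde g_j\le\omega\ \text{ for some }\tilde g_j\in g_j+\operatorname{span}_{\mathbf R}(g_1,\dots,g_{j-1}).$$
Write $\pi:=(g_1,\dots,g_k)$ and $g:=\sum_jg_j$. The frame is *good* if the following hold.

- (G1) $g_j\le C$ on all of $P$, for every $j$.
- (G2) If a linear combination $\phi$ of the $g_j$ is bounded above on $P$, and $g\ge-1$ on $P\cap\{\phi\ge0\}$, then $\phi$ is maximized at a vertex of size at most $K$.
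- (G3) Every $p\in\pi(P)$ with $\sum_jp_j\ge-1$ is the image of a point of $P$ with $h<R$.

A $d$-frame is never good, because $y$ is then the only preimage of $0$.

**Lemma 2.** *Under (8), a good $k$-frame with $k<d$ extends to a $(k+1)$-frame such that $|g_{k+1}|\le\omega$ on $S:=P_R\cap\pi^{-1}(0)$.*

*Proof.* We first show that $\pi(P)\supseteq[-\delta,\delta]^k$. If not, there is $a\in\mathbf R^k$ with $\|a\|_1=1$ and $a'\pi\le\delta$ on $P$. Put $\phi:=a'\pi/\delta+g$ and $Z:=P\cap\{\phi\ge0\}$. On $Z$ we have $g\ge-1$. By (G1), each $g_j$ has width at most $2dC$ on $Z$, and $a'\pi$ has width at most $2dC\delta$.

Let $v$ be the vertex given by (G2), and write $e_j=e_j(v)$. Then $\phi(e_j)\le0$ for all $j$, and
$$0=\phi(y)=\phi(v)+\sum_{j\in N(v)}y_j\phi(e_j).$$
By (8) all these $y_j$ are at least $1$. So $v$ and all the points $v+e_j/\Delta$ lie in $Z$.

Form a nonsingular matrix from $k$ of the columns $\pi(e_j)/\Delta$. Its absolute determinant is at least $\Delta^{-2k}$. Choose $i$ with $|a_i|\ge1/k$, and replace row $i$ by the combination of the rows with coefficients $a$. This gives
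$$\Delta^{-2k}/k\ \le\ k!\,(2dC)^k\delta,$$
contrary to the choice of $\delta$. So the inclusion holds, and (G3) gives $\pi(P_R)\supseteq[-\delta,\delta]^k$.

Hence $S$ has dimension $d-k$, and its relative interior lies in that of $P_R$, where there is no integer point. By flatness, some integral form $\ell$ vanishes at $y$, is not constant on $S$, and satisfies $|\ell|\le\omega$ on $S$. Here we use that an integer-valued linear function on a primitive sublattice extends to $\mathbf Z^n$.

Linear programming duality gives $\xi\in\mathbf R^k$ with $\tilde g_{k+1}:=\ell+\xi'\pi\le\omega$ on $P_R$. As in Babai's rounding [3], choose $\tau_k,\dots,\tau_1\in[0,1)$ in turn so that
$$g_{k+1}:=\tilde g_{k+1}+\sum_{j\le k}\tau_j\tilde g_j$$
is $\ell$ plus an integer combination of $g_1,\dots,g_k$. Then $g_{k+1}\le C$ on $P_R$, and $g_{k+1}=\ell$ on $S$.

For the lower bound, let $x\in P_R$ and $\varepsilon:=\delta Q^{-2dk}$. Choose $\hat x\in P_R$ with $\pi(\hat x)=-\varepsilon\pi(x)$. Then $(\varepsilon x+\hat x)/(1+\varepsilon)\in S$, so $\varepsilon g_{k+1}(x)\ge-2\omega-C\ge-Q$. Therefore $g_{k+1}(x)\ge-Q^{2d(k+1)}$. $\square$

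We start from the empty frame and apply Lemma 2 repeatedly. For each of the two values of $K$, we show that every frame so obtained is good. At $k=d$ this is the desired contradiction.

**Step 3. The first value of $K$.** Put $E:=2Q^{2d^2}$, which bounds the width on $P_R$ of every form in a frame. Put also
$$\Gamma:=4\Delta^2E,\qquad L:=(d+1)(d+2)C\Delta^2,\qquad K_k:=2\Gamma^{2kL},\qquad K:=K_{d+2}.$$
Then $K=(d\Delta)^{O(d^8\Delta^2)}$.

**Lemma 3.** *Let $\ell$ be an integral form of width at most $E$ on $P_R$. If $\Gamma s(v)\le R$ and $\ell(e_i(v))\ne0$, then the edge along $e_i(v)$ ends at a vertex $\hat v$ with $s(\hat v)\le\Gamma s(v)$.*

*Proof.* Write $e_j=e_j(v)$. Points $v+\lambda e_i$ of $P$ with $\lambda\le2\Delta E$ lie in $P_R$, and $|\ell(e_i)|\ge1/\Delta$. So the edge ends at some $\lambda\le\Delta E$. By (1) at $\hat v$, the direction leading back is $-\theta e_i$ with $0<\theta\le\Delta^2E$.

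The other directions at $\hat v$ have the form $e_j+ae_i$, and $|\ell(e_j)|\le\Delta E$ by (1). Suppose that $|a|>3\Delta^2E$, and step from $\hat v$ by $3\Delta E/|a|$ times this direction. By (1) we remain in $P$, and $h\le(2+4\Delta E)s(v)\le R$. But $\ell$ changes by at least $3E-E>E$, a contradiction. Hence $|a|\le3\Delta^2E$, and the lemma follows. $\square$

Call a face *low* if all its points minimize $h+\xi'\pi$ over $P$ for one $\xi\in\mathbf R^k$. We maintain the following invariant: (G1) holds, and there is a low vertex $v_k$ with $g(v_k)\ge-\omega$ and $s(v_k)\le K_k$. It holds for $k=0$.

(a) *Every low vertex with $g\ge-2C$ has size at most $K_{k+1}$.*

We combine the parametric simplex rule [9] with the path construction of Kleinschmidt and Onn [12]. Suppose that a vertex $v$ minimizes $\psi=h+\xi'\pi$ over a face $F$. Let $\phi$ be a linear combination of the $g_j$ that is bounded above on $F$ and is not maximized there at $v$. Among the edges $e$ of $F$ at $v$ with $\phi(e)>0$, choose one with the least ratio $\tau=\psi(e)/\phi(e)\ge0$. This edge is bounded, and its other end minimizes $\psi-\tau\phi$ over $F$. So the step can be repeated until $\phi$ is maximized.

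Start at a low vertex with $g\ge-2C$. Use this rule to maximize $g$ over $P$, then $g_1$ over the optimal face, and so on up to $g_k$. On the last face $\pi$ is constant, so the path ends at the unique minimizer of $h$ on that face. This endpoint does not depend on the start.

Along the path $g\ge-2C$, so each objective ranges over an interval of length at most $(d+2)C$. The path therefore has at most $L$ edges, and on each of them some $g_j$ is not constant. Thus any low vertex with $g\ge-2C$ is joined to $v_k$ by at most $2L$ such edges, and Lemma 3 gives (a).

The same rule, started at $v_0$, maximizes the function $\phi$ of (G2) at a low vertex. There $\phi\ge\phi(y)=0$, so (a) implies (G2).

(b) *Every $p\in\pi(P)$ with $\sum_jp_j\ge-1$ lies in $\pi(F)$ for a low face $F\subset\{h<R\}$.*

By duality, a minimizer of $h$ on $P\cap\pi^{-1}(p)$ lies in a low face $F$. The directions of $F$ that belong to $\ker\pi$ form a rational subspace on which $h$ vanishes. So $\pi$ is injective on $F$. Let $v$ be a vertex of $F$ maximizing $g$. By (a), $s(v)\le K_{k+1}$.

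For $x\in F\cap P_R$, write $x-v=\sum_jx_je_j(v)$, the sum being over the edges of $F$ at $v$. The vectors $\mu(v)\pi(e_j(v))$ are independent and integral, with entries at most $\Delta^2E$ in absolute value. Cramer's rule gives $x_j\le d!\,(\Delta^2E)^d$. Hence $h(x)\le\Gamma^{2d}K_{k+1}\le K<R$. By convexity, all of $F$ lies in $\{h<R\}$. This proves (b), and with it (G3).

(c) *If $k<d$, the frame given by Lemma 2 satisfies the invariant.*

Take $F$ from (b) with $p=0$. It meets $S$, so one of its vertices $v_{k+1}$ has $g+g_{k+1}\ge-\omega$. Since $F\subset P_R$, we have $g(v_{k+1})\ge-2C$, and (a) gives $s(v_{k+1})\le K_{k+1}$. This vertex is also low for the longer frame.

Finally, $g_{k+1}(v_{k+1})\ge-(d+1)C$. Starting at $v_{k+1}$, follow edges that increase $g_{k+1}$. By Lemma 3, the first $L$ such edges are bounded and stay in $P_R$, where $g_{k+1}\le C$. Each gains at least $\Delta^{-2}$, so the walk stops in fewer than $L$ steps, at a maximizer over $P$. This proves (G1) for $g_{k+1}$.

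The claim now follows for the first value of $K$.

**Step 4. The second value of $K$.** Here $d$ is fixed.

**Lemma 4.** *There is $\kappa_1=\kappa_1(d)$ with the following property. Let $\ell$ be an integral form, nonzero on $V$, of width at most $D$ on $P_R$, where $D\ge\Delta$ and $R\ge D^{\kappa_1}$. Then $\ell$ attains its maximum over $P$ at a vertex of size at most $D^{\kappa_1}$.*

*Proof.* Follow the parametric rule from $v^0=v_0$. At the vertex $v^\tau$ we have, as functions on $V$,
$$h=\beta_\tau\ell+\sum_j\alpha_{\tau j}x_j,\qquad\ell=\sum_ja_{\tau j}x_j.$$
Here $\alpha_{\tau j}\ge0$, and the coefficients vanish for $j\notin N(v^\tau)$. Initially $\beta_0=0$ and $\alpha_{0j}=\eta_j$. If $v^\tau$ does not maximize $\ell$, let $\theta_\tau$ be the least ratio $\alpha_{\tau j}/a_{\tau j}$ with $a_{\tau j}>0$. Follow the corresponding edge, and put
$$\beta_{\tau+1}=\beta_\tau+\theta_\tau,\qquad\alpha_{\tau+1,j}=\alpha_{\tau j}-\theta_\tau a_{\tau j}.$$

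Let $\rho_\tau:=5D^2(1+\beta_\tau)$. We check by induction that, as long as $\rho_\tau\le R$, the vertex $v^\tau$ exists and
$$|a_{\tau j}|\le D^2,\qquad v^\tau\in P_{\rho_\tau},\qquad v^\tau+e_j(v^\tau)/\Delta\in P_{\rho_\tau}. \tag{9}$$
The earlier steps give $\alpha_{\tau j}\le2+D^2\beta_\tau$. The edge just followed minimizes $h-\beta_\tau\ell$ over $P$. Comparing with $v_0$, its points in $P_R$ have $h\le\beta_\tau D<R$. So the whole edge lies in $P_R$, and it ends at a vertex $v^\tau$.

If $0\le\lambda\le1/\Delta$ and $\lambda|a_{\tau j}|\le2D$, then $h(v^\tau+\lambda e_j(v^\tau))\le\rho_\tau$. The width bound then forces $\lambda|a_{\tau j}|\le D$. Hence $|a_{\tau j}|\le\Delta D$, and (9) follows.

We also have $\tau\le\Delta^2D\le D^3$. Moreover $\theta_\tau\le\Delta(2+D^2\beta_\tau)$, so $\rho_{\tau+1}\le D^4\rho_\tau$, and (9) gives $s(v^\tau)\le2\Delta\rho_\tau$. It therefore suffices to prove that $\beta_J\le D^{O_d(1)}$ whenever $J\ge1$ and $\rho_J\le R$.

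Fix such a $J$, and let $|\cdot|_J$ denote width on $P_{\rho_J}$. The expression for $h$ gives
$$\alpha_{\tau j}\,|x_j|_J\le2\rho_J\qquad(\tau\le J). \tag{10}$$
For $M\ge D$, let $W_M\subseteq V^*$ be the span of the integral forms with $|\cdot|_J\le M$. There is $\gamma=\gamma(d)$ such that, for every $\tau\le J$,
$$\chi\in W_M\ \text{ and }\ \max_j|\chi(e_j(v^\tau))|\le D^2\quad\Longrightarrow\quad|\chi|_J\le M^\gamma. \tag{11}$$
Indeed, take a basis of $W_M$ made of such forms. By (9), its values on the vectors $\mu(v^\tau)e_j(v^\tau)$ are integers of absolute value at most $M^3$. Cramer's rule then bounds the coefficients of $\chi$ in this basis by $d!\,M^{3d}$.

Start with $M=D$, and replace $M$ by $M^{\gamma+13}$ as long as this enlarges $W_M$. After fewer than $d$ replacements we have $M=D^{O_d(1)}$, and every integral form outside $W:=W_M$ has width greater than $M^{\gamma+13}$. Put
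$$h_\tau:=\sum_{j:\,x_j\notin W}\alpha_{\tau j}x_j,\qquad\chi_\tau:=\sum_{j:\,x_j\notin W}a_{\tau j}x_j,$$
so that
$$h-h_J=(h-h_0)+\sum_{\tau<J}\theta_\tau\chi_\tau.$$
The function $h-h_0$ lies in $W$, and so do the $\chi_\tau$, because $\ell\in W$. By (11), all of them have width at most $M^\gamma$.

If $\chi_\tau\ne0$, then some $x_j\notin W$ has $|a_{\tau j}|\ge1/\Delta$. Applying (10) at $\tau$ and $\tau+1$ gives $\theta_\tau\le2\Delta\rho_J/M^{\gamma+13}$.

On the last edge $h_J$ vanishes, while $h$ increases by at least $\beta_J/\Delta^2$. Therefore
$$\beta_J\le\Delta^2|h-h_J|_J\le M^{\gamma+2}+\frac{2D^6\rho_J}{M^{13}}\le M^{\gamma+2}+\frac{1+\beta_J}2.$$
So $\beta_J\le2M^{\gamma+2}+1$, as required. $\square$

Now take $K$ to be a sufficiently large power of $\Delta$, with exponent depending only on $d$, and consider any frame. Its forms have width $\Delta^{O_d(1)}$ on $P_R$. By Lemma 4, each $\pm g_j$ attains its maximum over $P$ inside $P_R$. This gives (G1).

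It also shows that $\pi(P)$ is a polytope with coordinates bounded by $\Delta^{O_d(1)}$. Its vertices are images of vertices of $P$, so their denominators are at most $\Delta$. Its facets therefore have integer normals of size $\Delta^{O_d(1)}$.

Each vertex of $\pi(P)$ is the unique maximizer of a sum of $k$ such normals. By Lemma 4, it is the image of a vertex of $P$ of size at most $K$. This gives (G2), and (G3) follows by convexity because $K<R$. So every frame is good, which proves the claim for the second value of $K$. $\square$

## References

1. I. Aliev, G. Averkov, W. Jones and T. Oertel, Optimal proximity bound and product function estimates in integer linear programming, arXiv:2606.13579 (2026).
2. I. Aliev, M. Celaya and M. Henk, Sparsity and integrality gap transference bounds for integer programs, arXiv:2311.06605 (2023).
3. L. Babai, On Lovász' lattice reduction and the nearest lattice point problem, *Combinatorica* **6** (1986), 1–13.
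4. M. Brion and M. Vergne, Residue formulae, vector partition functions and lattice points in rational polytopes, *J. Amer. Math. Soc.* **10** (1997), 797–833.
5. M. Celaya, S. Kuhlmann, J. Paat and R. Weismantel, Proximity and flatness bounds for linear integer optimization, *Math. Oper. Res.* **49** (2024).
6. V. Chvátal, W. Cook and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra Appl.* **114/115** (1989), 455–499.
7. W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Programming* **34** (1986), 251–264.
8. J. A. De Loera, D. Haws, R. Hemmecke, P. Huggins and R. Yoshida, A computational study of integer programming algorithms based on Barvinok's rational functions, *Discrete Optim.* **2** (2005), 135–144.
9. S. Gass and T. Saaty, The computational algorithm for the parametric objective function, *Naval Res. Logist. Quart.* **2** (1955), 39–45.
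10. R. E. Gomory, On the relation between integer and noninteger solutions to linear programs, *Proc. Nat. Acad. Sci. USA* **53** (1965), 260–265.
11. R. Kannan and L. Lovász, Covering minima and lattice-point-free convex bodies, *Ann. of Math.* **128** (1988), 577–602.
12. P. Kleinschmidt and S. Onn, On the diameter of convex polytopes, *Discrete Math.* **102** (1992), 75–77.
13. S. Kuhlmann and L. Xu, Sharp proximity bounds for integer programs with few rows, arXiv:2611.14052 (2026).
14. J. B. Lasserre, Duality and a Farkas lemma for integer programs, in C. Pearce and E. Hunt (eds.), *Optimization: Structure and Applications* (Springer, 2009), Chapter 2.
15. S. I. Veselov and A. J. Chirkov, Integer program with bimodular matrix, *Discrete Optim.* **6** (2009), 220–222.
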